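# Multi-Armed Bandits with Local Differential Privacy on an Unknown Reward Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally private bandit algorithms are usually told where the rewards lie and how widely they spread. We determine the cost of doing without this information. Rewards follow arbitrary distributions on an ordered set of $2^d$ values, and arms are compared by their medians. For $n$ arms and privacy level $\epsilon\le1$, we prove that the minimax regret is
$$\min\Big\{T,\ \epsilon^{-1}\sqrt{(n+n^{1/3}d^{2/3})\,T}\Big\}$$
up to powers of $\log T$. If all users run one fixed mechanism, it is instead $\min\{T,\epsilon^{-1}d\sqrt{nT}\}$. Deciding which of two well-separated arms is better takes $\Theta(d^{2/3}/\epsilon^2)$ users, with no logarithmic slack. This is polynomially fewer than the $\Theta(d/\epsilon^2)$ needed to locate either median. The algorithm measures the rank of a threshold that it never learns. The lower bound comes from the $\ell^p$ norms of the Hilbert transform.

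## 1 Introduction

### 1.1 Background and motivation

In a bandit problem with local differential privacy (LDP), each reward passes through a randomizing *curator* on the user's device before the agent sees it. Ren, Zhou, Liu and Shroff [1] showed that, for bounded rewards, this multiplies the number of exploratory pulls by order $\epsilon^{-2}$.

For unbounded rewards, they used the fact that the agent needs only the *order* of the arms. Their curator applies a Sigmoid function, which distorts the means but preserves their order. This works because the Sigmoid is steep where the rewards lie: the means are assumed to be in $[0,1]$, and all arms share a sub-Gaussian noise of variance at most one.

Without privacy, ordering the arms needs no such calibration, since rewards can be compared with each other. A curator, however, sees one reward and has nothing to compare it with. We ask what it costs to order the arms privately when nothing is known about their location, scale or shape. Means cannot be learned at a rate independent of the range without tail assumptions, so we use the standard assumption-free criterion, the median.

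For $d$-bit rewards there are two natural guesses. Locating a median privately takes order $d$ users [10]. Two parties who each hold a number can compare them with $O(\log d)$ bits of communication [16]. The answer lies strictly between these, at $d^{2/3}$.

### 1.2 Problem formulation

**Bandit model.** There are $n\ge2$ arms. Each pull of arm $a$ gives a fresh user an independent reward from an unknown distribution $P_a$ on $\mathcal X=\{0,\dots,2^d-1\}$, where $d\ge2$. Only the order of $\mathcal X$ matters, so its elements may stand for floating-point numbers or any other increasing grid. A *cut* is an integer $\theta\in\{0,\dots,2^d\}$, and
$$F_a(\theta):=P_a\{x<\theta\}.$$

**Regret minimization.** The gap of arm $a$ is
$$\Delta_a:=\max\Big\{0,\ \max_{b,\theta}\ \min\big(F_a(\theta)-\tfrac12,\ \tfrac12-F_b(\theta)\big)\Big\}.$$
It measures how much probability mass separates the median of $a$ from a better median. An arm with the largest median has gap zero. Up to conventions on ties, this is the gap used for quantile bandits in [8, 9]. If $N_a^T$ counts the pulls of $a$ up to time $T$, the regret is
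$$R(T):=\sum_a\Delta_a\,\mathbb E N_a^T.$$

For example, take Gaussian arms with means $\mu_a$ and common variance $\sigma^2$, on a sufficiently fine grid. Then $\Delta_a$ has order $\min\{1,(\mu^*-\mu_a)/\sigma\}$, which is the usual gap in units of the unknown noise scale.

**Local differential privacy.** A randomized map $M$ on $\mathcal X$ is $\epsilon$-DP if $\mathbb P\{M(x)\in E\}\le e^\epsilon\,\mathbb P\{M(x')\in E\}$ for all $x,x'$ and all measurable $E$. We assume $0<\epsilon\le1$.

**Definition 1.** At time $t$, an *$\epsilon$-LDP policy* uses its own coins and the past responses to choose an arm $A^t$ and an $\epsilon$-DP curator $M^t$. It observes only the output of $M^t$ on the reward. The policy has a *fixed curator* if $M^t=M$ for all $t$, as in [1].

Throughout, $c$ and $C$ are positive universal constants, $Pf$ is the mean of $f$ under $P$, and
$$\kappa(k):=k+k^{1/3}d^{2/3}.$$

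### 1.3 Related work

LDP bandits with bounded rewards are studied in [1, 2, 3, 4], and best-arm identification in [5]. Tao et al. [6] allow heavy tails under a known moment bound. These algorithms are given the reward scale. Quantile bandits [7, 8] need no scale, and their complexity does not depend on $d$, even under differential privacy with a trusted curator [9].

The closest result is that of Aamand et al. [10]. They show that estimating one median under LDP takes order $d/\epsilon^2$ users at constant rank accuracy, and that non-adaptive protocols need order $d^2/\epsilon^2$. The latter bound builds on [11]. Comparing arms against estimated medians leads to $n+d$ in place of our $\kappa(n)$. LDP protocols for range queries and rank statistics appear in [12, 13]. We know of no earlier protocol that compares arbitrary distributions with $o(d)$ users, and no earlier lower bound polynomial in $d$ for adaptive comparison.

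We borrow several tools. Random-sign frequency estimation and the hashing of heavy items come from [14, 15]. Searching over hashed prefixes is Nisan's method for Greater-Than [16]. Inverse-probability weighting is due to Horvitz and Thompson [17]. The Hilbert kernel is a known witness for the discrepancy of Greater-Than [18]. The product form of LDP likelihoods is used in [19], and the information inequality in our lower bound appears in [20].

### 1.4 Main results

- We prove a regret lower bound of order $\min\{T,\epsilon^{-1}\sqrt{\kappa(n)T}\}$ for all LDP policies (Theorem 1).
- We match it up to powers of $\log T$, with one bit from each user (Theorem 5).
- For fixed curators, we show that $nd^2$ replaces $\kappa(n)$ in both bounds (Theorems 1 and 7).
- For two arms and fixed accuracy, the bounds match up to constants. Comparing medians and estimating the Kolmogorov–Smirnov distance each take $\Theta(d^{2/3}/\epsilon^2)$ users (Corollary 8).

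All proofs are in the supplementary material.

## 2 Lower bound

**Theorem 1 (Lower bound).** *Let $\Lambda=\kappa(n)$ for general $\epsilon$-LDP policies, and $\Lambda=nd^2$ for policies with a fixed curator.*

*(a) For every policy and every $T$, some instance has $R(T)\ge c\min\{T,\epsilon^{-1}\sqrt{\Lambda T}\}$.*

*(b) Let $0<\eta\le1/10$. Suppose a policy makes at most $T$ pulls and, on every instance, outputs an arm of gap at most $\eta$ with probability at least $199/200$. Then $T\ge c\Lambda/(\epsilon\eta)^2$.*

The hard rewards lie at a random distance from a hidden center, and all $d$ scales of distance are about equally likely. Put $m=2^{d-2}$ and $h=\sum_{j=1}^m1/j$, so that $h\ge d/2$. Let $\theta$ be uniform on $\{m,\dots,3m-1\}$. Let $W_\theta^{\pm}$ give mass $1/(jh)$ to $\theta\pm j$ for $1\le j\le m$. For any function $\phi$,
$$W_\theta^+\phi-W_\theta^-\phi=\frac{H\phi(\theta)}h,\qquad H\phi(\theta):=\sum_{j=1}^m\frac{\phi(\theta+j)-\phi(\theta-j)}j .$$

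**Lemma 2.** *If $\phi:\mathcal X\to[0,1]$ and $p\ge2$, then $(\mathbb E_\theta|H\phi(\theta)|^p)^{1/p}\le4p$.*

Thus $H\phi(\theta)$ has exponential tails. After $K/\epsilon^2$ users, the agent has $O(K)$ nats of information about $\theta$. Its queries can then separate $W_\theta^+$ from $W_\theta^-$ by only about $K/d$. The total evidence is of order $K(K/d)^2$, which reaches one at $K=d^{2/3}$.

**Remark.** i) In the hard instances, the best arm stochastically dominates all others. ii) Letting $d\to\infty$ shows that the minimax regret for unrestricted real rewards is linear. Hence no preprocessing can play the role of the Sigmoid for all distributions. iii) The proof for $\Lambda=\kappa(n)$ uses only the product form of the likelihood. It therefore also covers fully interactive protocols [19], in which a user answers many questions under a total budget $\epsilon$.

## 3 Algorithms and upper bounds

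We write rewards as $d$-bit strings, most significant bit first, and let $x_{\le j}$ be the first $j$ bits of $x$. We count pulls and make no claim about running time.

### 3.1 Adaptive curators

#### 3.1.1 Sign mechanism

Let $c_\epsilon=(e^\epsilon-1)/(e^\epsilon+1)$. Every question is asked through the following signed form of the Bernoulli mechanism of [1].

> **Curator 1.** The agent supplies a label map $\psi:\mathcal X\to\mathcal Y$ with $\mathcal Y$ finite, a weight $v:\mathcal X\to[0,1]$, and a fresh uniformly random function $\chi:\mathcal Y\to\{\pm1\}$.
>
> On receiving $x$, return $Z\in\{\pm1\}$ with mean $c_\epsilon\,v(x)\,\chi(\psi(x))$.

**Lemma 3.** *Curator 1 is $\epsilon$-DP. Let $f(y)=P_a[v\,\mathbf 1\{\psi=y\}]$ and $0<\sigma\le1$. From $\lceil5/(\epsilon\sigma)^2\rceil$ pulls of arm $a$, the agent obtains unbiased estimates $\hat f(y)$ satisfying*
$$\mathbb E\,e^{\lambda(\hat f(y)-f(y))}\le e^{\lambda^2\sigma^2/2}\qquad\text{for all }y\in\mathcal Y,\ \lambda\in\mathbb R.$$

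We call this a *query at noise level $\sigma$*. By a union bound, $O(\log(2|\mathcal Y|/\delta)/(\epsilon\rho)^2)$ pulls estimate all the $f(y)$ within $\rho$, with probability at least $1-\delta$.

#### 3.1.2 Implicit pivots

**Definition 2.** Let $S$ be a set of arms, $b\in S$, $\tau\in(0,1)$ and $0<\beta\le1/2$. Numbers $(\hat F_a^-,\hat F_a^+)_{a\in S}$ form a *valid pivot* if there are cuts $\theta^-\le\theta^+\le\theta^-+1$ such that
$$F_b(\theta^-)\le\tau+3\beta,\qquad F_b(\theta^+)\ge\tau-3\beta,\qquad |\hat F_a^\pm-F_a(\theta^\pm)|\le\beta\quad(a\in S).$$

A pivot reports where an approximate $\tau$-quantile of arm $b$ ranks in each arm. Two cuts are allowed because the quantile may be an atom. The agent need not know the cuts.

**Lemma 4.** *Let $k=|S|$, $\delta\in(0,1)$ and $L=\log(2k/(\beta\delta))$. There is a procedure $\mathrm{Pivot}(S,b,\tau,\beta,\delta)$ that uses Curator 1, makes at most $CL^C\kappa(k)/(\epsilon\beta)^2$ pulls of arms in $S$, and returns a valid pivot with probability at least $1-\delta$.*

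The idea is as follows. Split the unknown quantile into blocks of $\ell$ bits, and learn only a short checksum of each block. Each user can then identify the block in which her reward first differs from the quantile. She does not know whether her reward is smaller or larger there.

The agent next learns about a $1/\ell$ fraction of the blocks in full, chosen at random. Users who first differ in one of these blocks report their side, and the agent reweights the result. Learning the checksums and blocks costs about $d/\ell$. The reweighting costs $\ell^2$ per arm. Balancing $d/\ell$ with $k\ell^2$ gives $\kappa(k)$.

#### 3.1.3 Elimination

> **Agent 1 (pivot elimination with confidence parameter $\delta$).** Start with $S=\{1,\dots,n\}$ and $\beta=1/100$. While $|S|>1$, run the following phase.
>
> 1. Set $U\leftarrow S$.
> 2. Repeat $\lceil\log_2(n/\delta)\rceil$ times, or until $U$ is empty:
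>    - Draw $b$ uniformly from $U$, and call $\mathrm{Pivot}(S,b,\frac12-4\beta,\beta,\delta)$.
>    - Mark every $a\in S$ with $\hat F_a^->\frac12+\beta$.
>    - Keep in $U$ only the arms with $\hat F_a^+<\frac12-8\beta$.
> 3. Remove the marked arms from $S$, unless all are marked. Set $\beta\leftarrow\beta/10$.
>
> When one arm remains, pull it until the horizon.

**Theorem 5.** *Agent 1 is $\epsilon$-LDP. For $T\ge n$ and $\delta=T^{-3}$, its distribution-free regret satisfies*
$$R(T)\le C(\log T)^C\,\epsilon^{-1}\sqrt{\kappa(n)T}.$$
*If exactly one arm has gap zero and the other gaps are $\Delta_{(1)}\le\dots\le\Delta_{(n-1)}$, its distribution-dependent regret satisfies*
$$R(T)\le\frac{C(\log T)^C}{\epsilon^2}\sum_{j=1}^{n-1}\frac{1+(d/j)^{2/3}}{\Delta_{(j)}} .$$
*For $\eta,\delta_0\in(0,1/2]$, an arm of gap at most $\eta$ can be found with probability at least $1-\delta_0$ using at most $C\log^C(n/(\eta\delta_0))\,\kappa(n)/(\epsilon\eta)^2$ pulls.*

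**Remark.** i) Together with the trivial bound $R(T)\le T$, the first bound matches Theorem 1. ii) Restarting at powers of two removes the need to know $T$ and preserves both regret bounds. iii) When $n\ge d$, the unknown scale costs only logarithmic factors. When $n<d$, it multiplies the minimax regret by $(d/n)^{1/3}$.

### 3.2 A fixed curator

In the model of [1], a hierarchical mechanism of the kind used in [12] is optimal.

> **Curator 2.** On receiving $x$, draw $j$ uniformly from $\{1,\dots,d\}$ and a uniformly random $\chi:\{0,1\}^j\to\{\pm1\}$. Return $(j,\chi,Z)$, where $Z\in\{\pm1\}$ has mean $c_\epsilon\chi(x_{\le j})$.

**Lemma 6.** *Curator 2 is $\epsilon$-DP. Lemma 4 holds for this curator with $kd^2$ in place of $\kappa(k)$.*

**Theorem 7.** *With Curator 2, the distribution-free regret bound and the identification bound of Theorem 5 hold with $nd^2$ in place of $\kappa(n)$.*

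None of the logarithmic factors above involves $d$ or $\epsilon$. This gives the following sharp statement.

**Corollary 8.** *Let $n=2$, and fix $\eta\le1/10$ and a failure probability at most $1/200$. Consider either of two tasks:*

- *output an arm of gap at most $\eta$;*
- *estimate $\max_\theta|F_1(\theta)-F_2(\theta)|$ within $\eta$.*

*Each task takes $\Theta(d^{2/3}/\epsilon^2)$ users with adaptive curators, and $\Theta(d^2/\epsilon^2)$ users with a fixed curator.*

## 4 Conclusion

We determined the minimax regret of locally private median bandits on an arbitrary finite ordered domain, for both adaptive and fixed curators. Private comparison is polynomially easier than private estimation, but its cost still grows with the domain. The regret bounds match up to powers of $\log T$, which we have not optimized. The regime $\epsilon>1$ is not treated.

# Supplementary material

## A Proofs

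### A.1 Proof of Theorem 1

**Instances.** Fix $0<\alpha\le1/2$. Let $B$ be the measure with mass $\frac12-\frac\alpha4$ at $0$ and mass $\frac12-\frac{3\alpha}4$ at $2^d-1$. Define
$$P_\theta^\pm=B+\alpha W_\theta^\pm,\qquad P_\theta^0=\tfrac12(P_\theta^++P_\theta^-).$$
Draw $\theta$ as in Section 2, and independently draw a uniform arm $b$. Under $\mathbb P_0$, all arms have law $P_\theta^0$. Under $\mathbb P_\pm$, arm $b$ has law $P_\theta^\pm$ instead.

The masses below $\theta$ are $\frac12-\frac\alpha4$ for $P_\theta^+$ and $\frac12+\frac\alpha4$ for $P_\theta^0$. So under $\mathbb P_+$, every arm other than $b$ has gap at least $\alpha/4$.

**Likelihoods.** Let $\Pi$ be the transcript of $T$ pulls, including the agent's coins. Let $q_t(x)$ be the likelihood of the $t$-th response when the reward is $x$, normalized so that $\min_xq_t(x)=1$. Since $e^\epsilon\le1+2\epsilon$, privacy gives $q_t=1+2\epsilon\phi_t$ for a function $\phi_t:\mathcal X\to[0,1]$ determined by $\Pi$.

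Up to a factor independent of the instance, the likelihood of $\Pi$ is $\prod_tP_{A^t}q_t$. Hence
$$L^\pm:=\frac{d\mathbb P_\pm}{d\mathbb P_0}=\prod_{t:A^t=b}(1\pm\xi_t),\qquad \xi_t=\frac{\alpha\epsilon\,H\phi_t(\theta)}{h\,P_\theta^0q_t}.$$
Using $|H\phi_t|\le h$ and $h\ge d/2$, we get
$$|\xi_t|\le\alpha\epsilon\min\{1,\ 2|H\phi_t(\theta)|/d\}.\tag{1}$$

Put $K=T\alpha^2\epsilon^2$. We claim that, for a small universal $c$,
$$K\le c\Lambda\quad\Longrightarrow\quad \mathbb P_0\Big\{\sum_t\xi_t^2>\frac n{16}\Big\}\le\frac18.\tag{2}$$

**Proof of (2) for general policies.** We first bound the information about $\theta$. Let $\bar B=B/(1-\alpha)$ and $\rho_t=P_\theta^0q_t/\bar Bq_t$. Then $|\rho_t-1|\le2\alpha\epsilon$ and $\rho_t\ge1/3$. Also $\mathbb E_0[1/\rho_t]=1$, because $1/\rho_t$ is the likelihood ratio for changing only the $t$-th user's law to $\bar B$. Therefore
$$\mathbb E_0\log\rho_t\le\mathbb E_0[\rho_t+\rho_t^{-1}-2]=\mathbb E_0\frac{(\rho_t-1)^2}{\rho_t}\le12\alpha^2\epsilon^2 .$$
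The transcript law when all arms equal $\bar B$ does not depend on $\theta$. Comparing with it bounds the mutual information under $\mathbb P_0$:
$$I(\theta;\Pi)\le\sum_t\mathbb E_0\log\rho_t\le12K .$$

Let $V=\big(T^{-1}\sum_t(H\phi_t(\theta))^2\big)^{1/2}$ and $p=8(12K+1)$. Let $\mathbb Q$ be the product of the $\mathbb P_0$-marginals of $\theta$ and $\Pi$. For each fixed transcript, Lemma 2 and the triangle inequality in $L^{p/2}$ give $\|V\|_p\le4p$. By Markov's inequality, $\mathbb Q\{V>4ep\}\le e^{-p}$.

For any event $E$ depending on $(\theta,\Pi)$, data processing gives
$$\mathbb P_0(E)\log\frac1{\mathbb Q(E)}\le I(\theta;\Pi)+\log2 .$$
So $\mathbb P_0\{V>4ep\}\le1/8$. Outside this event, (1) yields
$$\sum_t\xi_t^2\le\min\Big\{K,\ \frac{CK(K+1)^2}{d^2}\Big\}.$$
This is at most $n/16$ if $K\le c\max\{n,(nd^2)^{1/3}\}$, which proves (2).

**Proof of (2) for a fixed curator.** Now $\phi_t$ depends only on the $t$-th response. Under $\mathbb P_0$ and given $\theta$, that response is the output of $M$ on a sample of $P_\theta^0$. By privacy, the joint law of $\theta$ and the response is at most $e^\epsilon$ times the product of their marginals.

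Lemma 2 with $p=2$ then gives $\mathbb E_0(H\phi_t(\theta))^2\le64e$. By (1), $\mathbb E_0\sum_t\xi_t^2\le CK/d^2$, and Markov's inequality proves (2).

**Conclusion.** Assume $K\le c\Lambda$. When $\sum_t\xi_t^2\le n/16$, at most $n/8$ arms $a$ have $\sum_{t:A^t=a}\xi_t^2>1/2$. Under $\mathbb P_0$, the arm $b$ is independent of $(\theta,\Pi)$, and
$$L^+L^-\ge1-\sum_{t:A^t=b}\xi_t^2 .$$
Hence $\mathbb P_0\{L^+L^-<1/2\}\le1/4$. Since $\mathbb E_0L^-=1$, we also have $\mathbb P_0\{L^->8\}\le1/8$. Thus $L^+\ge1/16$ with $\mathbb P_0$-probability at least $5/8$. It follows that, for every event $E$,
$$\mathbb P_0(E)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P_+(E)\ge\tfrac1{128}.\tag{3}$$

For (a), take $\alpha=\min\{\frac12,\sqrt{c\Lambda/(T\epsilon^2)}\}$ and $E=\{N_b^T\le T/2\}$. At most one arm is pulled more than $T/2$ times, so $\mathbb P_0(E)\ge1/2$. By (3), the average regret under $\mathbb P_+$ is at least $\alpha T/1024$.

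For (b), take $\alpha=5\eta$, and let $E$ be the event that the output differs from $b$. Then $\mathbb P_0(E)\ge1/2$, and under $\mathbb P_+$ this event is an error. If $K\le c\Lambda$, then (3) contradicts the assumed error probability. ∎

### A.2 Proof of Lemma 2

We use the following theorem [21]. For $p\ge2$, the operator $\phi\mapsto\sum_{j\ne0}\phi(\cdot+j)/j$ has norm $\pi\cot(\pi/2p)$ on $\ell^p(\mathbb Z)$. This norm is at most $2p$.

Extend $\phi$ by zero to $\mathbb Z$, so that $\|\phi\|_{\ell^p}\le(4m)^{1/p}$. Averaged over the $2m$ values of $\theta$, the full transform has $L^p$ norm at most $2^{1/p}\cdot2p\le3p$. It differs from $H\phi(\theta)$ by fewer than $2m$ nonzero terms, each of size at most $1/m$. So the norm of $H\phi$ is at most $3p+2\le4p$. ∎

### A.3 Proof of Lemma 3

For every $\chi$ and $x$, both values of $Z$ have probability between $1/(1+e^\epsilon)$ and $e^\epsilon/(1+e^\epsilon)$. This proves privacy.

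Since $\mathbb E[\chi(y)\chi(y')]=\mathbf 1\{y=y'\}$, the variable $Z\chi(y)/c_\epsilon$ has mean $f(y)$. Its absolute value is $1/c_\epsilon\le\sqrt5/\epsilon$. Average these variables over the pulls and apply Hoeffding's lemma. ∎

### A.4 Proof of Lemma 4

In this proof, $\tilde O$ hides powers of $L$ only. Set
$$r=\lceil4\log(2/\beta)\rceil,\qquad \gamma=\frac{\beta}{100r}\le\frac\beta{600}.$$

A *node* is a bit string $z$ of length $|z|\le d$. We identify it with the interval $[z^-,z^+)$ of rewards that begin with $z$. Put $w(z)=\max_{a\in S}P_a(z)$, and call $z$ *heavy* if $w(z)\ge\beta/2$.

Call an operation *cheap* if it uses $O(k(L+\log d)^C/(\epsilon\beta)^2)$ pulls. We will perform $O((L+\log d)^C)$ cheap operations. Since $\log d\le L+\log(1+d/k)$ and $\log^C(1+x)=O(1+x^{2/3})$, their total cost is $\tilde O(\kappa(k)/(\epsilon\beta)^2)$.

The cheap operations and the Read operations below are run at a confidence high enough that, except with probability $\delta/4$, all of them succeed. We analyze the procedure up to its first failure. It is cut off if it exceeds its budget.

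#### Step 1: names

Draw independent uniformly random functions $h_j:\{0,1\}^j\to\{1,\dots,Y\}$, where $Y=\lceil4dk^2/(\gamma^2\delta)\rceil$. The *name* of $z$ is $(|z|,h_{|z|}(z))$, which has $O(L+\log d)$ bits. Let $[z]\supseteq z$ be the set of rewards whose prefix of length $|z|$ has the same name as $z$. Given the name, a user can test membership in $[z]$.

Let $\bar P=\sum_{a\in S}P_a$. The sum of $\bar P(z)\bar P(z')$ over ordered pairs of distinct nodes with equal names has mean at most $dk^2/Y$. With probability at least $1-\delta/4$, it is therefore at most $\gamma^2$. Fix such functions. They have two properties.

**(N1)** If $z$ is heavy, then $P_a([z]\setminus z)\le\gamma^2/\bar P(z)\le\gamma$ for all $a\in S$.

**(N2)** Take any collection of nodes with one name. If their total $P_b$-mass is $W$ and the largest single mass is $M$, then $W\le M+\gamma$. Indeed, $W^2\le WM+\gamma^2$, so $(W-M)^2\le\gamma^2$.

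Given the name of a heavy node $z$, the agent can perform two operations.

*Mass.* Query each arm with weight $\mathbf 1_{[z]}$. By (N1), this cheaply estimates every $P_a(z)$, and hence $w(z)$, within $2\gamma$.

*Read.* Let $g$ be any chosen function with values in $\{0,1\}^D$. To learn $g(z)$, call Mass and select the arm with the largest estimate $\hat w$. Query that arm with weight $\mathbf 1_{[z]}$ and label $g(x_{\le|z|})$. The label $g(z)$ has mass at least $w(z)-4\gamma$, and every other label has mass at most $\gamma$. So uniform accuracy $\hat w/4$ identifies $g(z)$. The cost is
$$O\big(D/(\epsilon\,w(z))^2\big)\ \text{ plus a cheap term.}\tag{4}$$

In particular, the agent can cheaply obtain any one bit of $z$, the name of any prefix of $z$, and the name of that prefix's sibling.

#### Step 2: the mass leaving a path on its left

**Claim.** *Let $u$ be a prefix of a heavy node $y$, with $w(y)\ge w(u)/3$. Given their names, the agent can estimate*
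$$G_a:=F_a(y^-)-F_a(u^-)$$
*within $4\gamma$ for all $a\in S$. This takes $\tilde O(\kappa(k)/(\epsilon\beta)^2)$ pulls and fails with probability at most $\delta/(Cr^2)$.*

*Proof.* Use Mass to obtain a number $w$ with $w(u)\le w\le2w(u)$. Put
$$\ell=\lceil(d/k)^{1/3}\rceil,\qquad\sigma=\gamma/\ell .$$
Split the positions $|u|+1,\dots,|y|$ into $m\le\lceil d/\ell\rceil$ consecutive blocks of length at most $\ell$. Write $x^{(j)}$ for the bits of $x$ in block $j$. Note that $k\ell^2+m=O(\kappa(k))$.

One *trial* has four parts.

1. Draw independent uniformly random checksum functions $s_j$ with $\lceil\log_2(100/\gamma)\rceil$ output bits. Read all the values $s_j(y^{(j)})$ in one call. For $x\in[u]$, let $J(x)$ be the first $j$ with $s_j(x^{(j)})\ne s_j(y^{(j)})$. Set $J(x)=\infty$ if there is none, or if $x\notin[u]$.

2. Query each arm with label $J$ at noise level $\sigma$. This gives estimates $\hat e_{aj}$ of $e_{aj}:=P_a\{J=j\}$ for $j\le m$.

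3. *Open* each block $j$ independently with probability
$$\pi_j=\min\Big\{1,\ \frac{400w}{\gamma^2}\Big(\sigma+\max_{a\in S}|\hat e_{aj}|\Big)\Big\}.$$
Read all the open blocks of $y$ in one call.

4. Define $v(x)=1/\pi_j$ if $J(x)=j$ is open and $x^{(j)}<y^{(j)}$, and $v(x)=0$ otherwise. Since $w\ge\gamma$, we have $\pi_j\ge1/\ell$. Query each arm with weight $v/\ell$ at noise level $\sigma/10$, and multiply the answer by $\ell$.

*Error of one trial.* Fix $a$, and let $g_{aj}=P_a\{J=j,\ x^{(j)}<y^{(j)}\}$, so that $g_{aj}\le e_{aj}$. There are three sources of error.

First, a reward in $u$ lies below $y^-$ exactly when its first block that differs from $y$ is smaller. The checksum misses that block with probability at most $\gamma/100$. By Markov's inequality and (N1),
$$\Big|\sum_jg_{aj}-G_a\Big|\le2\gamma$$
with probability at least $0.99$.

Second, given parts 1 and 2, the variable $P_av$ has mean $\sum_jg_{aj}$. Its variance is
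$$\sum_jg_{aj}^2\Big(\frac1{\pi_j}-1\Big)\le\frac{\gamma^2}{400w}\sum_j\frac{e_{aj}^2}{\sigma+|\hat e_{aj}|}\le\frac{\gamma^2}{400w}\sum_je_{aj}\Big(1+\frac{|\hat e_{aj}-e_{aj}|}\sigma\Big).$$
We have $\mathbb E|\hat e_{aj}-e_{aj}|\le\sigma$ and $\sum_je_{aj}\le P_a([u])\le2w$. So the expected variance is at most $\gamma^2/100$. By Chebyshev's inequality, $|P_av-\sum_jg_{aj}|\le\gamma$ with probability at least $0.99$.

Third, the answer in part 4 has mean $P_av$ and standard deviation at most $\gamma/10$. It is within $\gamma$ of $P_av$ with probability at least $0.99$.

The total error is thus at most $4\gamma$ with probability at least $0.97$.

*Cost of one trial.* Parts 2 and 4 use $O(k\ell^2/(\epsilon\gamma)^2)$ pulls. By (4), part 1 uses $\tilde O(m/(\epsilon\beta)^2)$ pulls, plus a cheap term.

For part 3, the sub-Gaussian bound in Lemma 3 gives
$$\mathbb E\sum_j\max_a|\hat e_{aj}|\le2kw+m\sigma\sqrt{2\log(2k)}.$$
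Since $\ell\sigma=\gamma\le w$, the expected number of opened bits is at most
$$\ell\,\mathbb E\sum_j\pi_j\le\frac{400w^2}{\gamma^2}\Big(2k\ell+m\big(1+\sqrt{2\log(2k)}\big)\Big).$$
Abort the trial, returning zero, if the number of opened bits exceeds 100 times this bound. This has probability at most $0.01$. Otherwise, as $w(y)\ge w/6$, the factor $w^2$ cancels in (4). So part 3 uses $\tilde O((k\ell+m)/(\epsilon\beta)^2)$ pulls, plus a cheap term.

Each trial therefore has the required cost, and succeeds for a given arm with probability at least $0.96$. Run $O(L)$ independent trials and take the median for each arm. This proves the claim. ∎

#### Step 3: the rank of a heavy node

Given the name of a heavy node $z$, the operation *Rank* estimates $F_a(z^-)$ and $F_a(z^+)$ within $\beta$ for all $a\in S$. It works as follows.

The numbers $w_j=w(z_{\le j})$ are nonincreasing and lie in $[\beta/2,1]$. Each has a cheap estimate $\hat w_j$ with relative error below one percent.

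Start at $s=0$. By bisection, find $t\ge s$ such that $\hat w_t\ge\hat w_s/2$, and either $t=|z|$ or $\hat w_{t+1}<\hat w_s/2$. Bisection finds such a $t$ even if the estimates are not monotone. Then $w_t\ge w_s/3$, so Step 2 estimates $F_a(z_{\le t}^-)-F_a(z_{\le s}^-)$ within $4\gamma$.

If $t<|z|$, the next increment is
$$F_a(z_{\le t+1}^-)-F_a(z_{\le t}^-)=z_{t+1}\big(P_a(z_{\le t})-P_a(z_{\le t+1})\big),$$
where $z_{t+1}$ is the next bit of $z$. Read and Mass give this within $4\gamma$. Then restart at $s=t+1$.

At each restart $w_{t+1}\le\frac23w_s$, so there are at most $r$ iterations. Summing the increments estimates $F_a(z^-)$. Adding the estimate of $P_a(z)$ gives $F_a(z^+)$. The error is at most $(8r+2)\gamma\le\beta$.

#### Step 4: searching for the quantile

Let $x_\tau$ be the reward with $F_b(x_\tau)<\tau\le F_b(x_\tau+1)$. Call a cut *evaluated* if it is an endpoint of a node passed to Rank.

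If an evaluated cut ever has $|\hat F_b-\tau|\le2\beta$, stop and use it as both $\theta^-$ and $\theta^+$. This gives a valid pivot. Until then, each evaluated cut has $|F_b-\tau|>\beta$, and the agent knows the sign of $F_b-\tau$. Two facts follow:

- The agent knows which ranked nodes contain $x_\tau$.
- Any interval that contains $x_\tau$ and has evaluated endpoints has $P_b$-mass greater than $2\beta$.

First call Rank on the root. We maintain a region containing $x_\tau$. It is either a heavy node $v$, or a difference $v\setminus y$ with $y$ a heavy descendant of $v$. The names of these nodes are known, and their endpoints are evaluated. So the region's $P_b$-mass $W$ exceeds $2\beta$, and $\gamma\le W/1200$.

*Case 1: the region is a node $v$.* If $v$ is a leaf, it is $\{x_\tau\}$, and $\mathrm{Rank}(v)$ is a valid pivot.

Otherwise, for $j\ge|v|$, let $M_j$ be the largest $P_b$-mass of a descendant of $v$ of length $j$. Then $M_{|v|}=W$ and $M_{j+1}\ge M_j/2$.

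To estimate $M_j$, query arm $b$ with weight $\mathbf 1_{[v]}$ and label $h_j(x_{\le j})$, to uniform accuracy $\gamma$. This is cheap. By (N1) and (N2), the largest estimate $\hat M_j$ is within $3\gamma$ of $M_j$. If $M_j>4\gamma$, the maximizing label names a descendant of $v$ with mass at least $M_j-4\gamma$.

If $\hat M_d\ge\frac23\hat M_{|v|}$, let $y$ be the leaf so named. Otherwise, bisect to find $j$ with $\hat M_j\ge\frac23\hat M_{|v|}>\hat M_{j+1}$, and let $y$ be the node named at length $j+1$. In both situations,
$$P_b(y)\ge W/3-7\gamma\ge W/4,$$
so $y$ is heavy. In the second situation we also have $P_b(y)\le\frac23W+5\gamma\le\frac34W$.

Call $\mathrm{Rank}(y)$, and move to whichever of $y$ and $v\setminus y$ contains $x_\tau$. The new region is a leaf or has mass at most $3W/4$.

*Case 2: the region is $v\setminus y$.* Use Mass to estimate $P_b$ along the path from $v$ to $y$. Let $\mu$ be the average of the estimates at $v$ and $y$. Bisect to find a node $u$ and its child $u'$ on this path whose estimates are, respectively, at least $\mu$ and less than $\mu$. Then
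$$P_b(v\setminus u)\le\tfrac W2+4\gamma\le\tfrac34W,\qquad P_b(u'\setminus y)\le\tfrac W2+4\gamma\le\tfrac34W .$$

Call Rank on $u$ and $u'$. Move to whichever of $v\setminus u$, $u'\setminus y$ and $u\setminus u'$ contains $x_\tau$. The last of these is the sibling of $u'$. Its endpoints are evaluated, so it is heavy if it contains $x_\tau$, and its name can be read from $y$. That choice leads to Case 1.

The mass never increases, and every two moves either reach a leaf or multiply it by at most $3/4$. So the search ends after $O(r)$ calls to Rank, hence $O(r^2)$ uses of Step 2. The total cost is $\tilde O(\kappa(k)/(\epsilon\beta)^2)$, and the total failure probability is at most $\delta$. ∎

### A.5 Proof of Theorem 5

Each user answers once, through Curator 1, so the policy is $\epsilon$-LDP.

For $s\in(0,1)$, let $Q_a(s)=\max\{\theta:F_a(\theta)<s\}$. Then $F_a(\theta)<s$ if and only if $\theta\le Q_a(s)$. A valid pivot in a phase with parameter $\beta$ satisfies
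$$F_b(\theta^-)\le\tfrac12-\beta,\qquad F_b(\theta^+)\ge\tfrac12-7\beta .$$

**The set $U$ empties.** An arm $a$ kept in $U$ by a valid pivot has $F_a(\theta^+)<\frac12-7\beta$. Hence
$$Q_a(\tfrac12-7\beta)\ge\theta^+>Q_b(\tfrac12-7\beta).$$
As $b$ is uniform in $U$, the expected number of arms with this strictly larger quantile is at most $|U|/2$. So the probability that all pivots of a phase are valid and $U$ remains nonempty is at most $\delta$. From now on, assume that all pivots are valid and that $U$ empties in every completed phase.

**The necessary arms survive.** Let $s\in(\frac12-\beta,\frac12]$. A marked arm $a$ has $F_a(\theta^-)>\frac12$, so $Q_a(s)<\theta^-\le Q_b(s)$. Thus an arm maximizing $Q_\cdot(s)$ over all arms is not marked in this phase. In particular, a maximizer of $Q_\cdot(\frac12)$ is never marked, and it has gap zero.

**Arms with large gaps are removed.** Fix a phase, put $s=\frac12-9\beta$, and let $a^*$ maximize $Q_\cdot(s)$. Earlier phases had parameters at least $10\beta$, so $a^*\in S$ by the previous paragraph.

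At the pivot that removes $a^*$ from $U$, we have $F_{a^*}(\theta^+)\ge s$. Hence $Q_{a^*}(s)\le\theta^+-1\le\theta^-$.

Suppose $a\in S$ has $\Delta_a>9\beta$. Then some cut $\theta$ and arm $b'$ satisfy $F_a(\theta)>\frac12+9\beta$ and $F_{b'}(\theta)<s$. It follows that
$$\theta\le Q_{b'}(s)\le Q_{a^*}(s)\le\theta^-,$$
so $a$ is marked at this pivot.

Every survivor of the phase therefore has gap at most $9\beta$. Consequently, every arm pulled in a phase with parameter $\beta$ has gap at most $90\beta$. This also holds in the first phase, since all gaps are at most $1/2$.

**Distribution-free regret.** At most $T$ pivots and phases begin before the horizon. With $\delta=T^{-3}$, failures thus contribute $O(1)$ to the regret. For any $\rho\ge1/T$, Lemma 4 gives
$$R(T)\le O(1)+90\rho T+C(\log T)^C\sum_{\beta>\rho}\frac{\kappa(k_\beta)}{\epsilon^2\beta}.\tag{5}$$
Here $k_\beta$ is the number of arms with gap at most $90\beta$, and the sum runs over phase parameters with $k_\beta\ge2$. Use $k_\beta\le n$, and take $\rho=\sqrt{\kappa(n)/(T\epsilon^2)}$.

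**Distribution-dependent regret.** Take $\rho=1/T$ in (5). If exactly one gap is zero and $k_\beta\ge2$, then
$$\kappa(k_\beta)\le2\kappa(k_\beta-1)\le2\sum_{j:\,\Delta_{(j)}\le90\beta}\big(1+(d/j)^{2/3}\big).$$
Exchange the sums, and use $\sum_{\beta\ge\Delta/90}1/\beta\le100/\Delta$.

**Identification.** Run Agent 1 with $\delta=(\eta\delta_0/n)^C$. Stop after the first phase with $9\beta\le\eta$, or when one arm remains, and output any survivor. There are $O(\log(1/\eta))$ phases. A union bound and Lemma 4 give the claim. ∎

### A.6 Proofs of Lemma 6 and Theorem 7

The pair $(j,\chi)$ is independent of the reward, so privacy follows as in Lemma 3.

Pull arm $b$ a total of $N=\lceil Cd^2L/(\epsilon\beta)^2\rceil$ times. By a Chernoff bound, except with probability $\delta/4$, each length $j$ receives at least $N/(2d)$ responses. Condition on the lengths, and split the responses of each length into two halves. The $2d$ halves are independent. As in Lemma 3, each half estimates the mass of any node of its length at noise level $\beta/\sqrt{C'dL}$, where $C'$ grows with $C$.

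Walk down from the root, keeping a total $G$ that starts at zero. At node $z$, let $\hat p$ and $\hat p'$ be the two estimates of $P_b(z0)$.

- If $G+\hat p\ge\tau$, move to $z0$.
- Otherwise, move to $z1$ and add $\hat p'$ to $G$.

The decision does not use $\hat p'$. Hence $G-F_b(z^-)$ is a martingale with $d$ sub-Gaussian increments. By the maximal inequality, it stays within $\beta$ except with probability $\delta/4$. By a union bound, all $d$ estimates $\hat p$ on the walk are within $\beta$ except with probability $\delta/4$.

On these events, induction gives $F_b(z^-)\le\tau+2\beta$ and $F_b(z^+)\ge\tau-2\beta$ at every step. Let $\theta^\pm$ be the endpoints of the final leaf. These cuts are known to the agent.

For $\theta<2^d$, the set $\{x<\theta\}$ is a disjoint union of at most one node of each length. So each fresh response from arm $a$ yields an unbiased estimate of $F_a(\theta)$ bounded by $d/c_\epsilon$. Also $F_a(2^d)=1$. By Hoeffding's inequality, $N$ fresh pulls of each arm in $S$ estimate all the $F_a(\theta^\pm)$ within $\beta$, except with probability $\delta/4$. This proves Lemma 6.

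The proof of Theorem 5 uses only the validity and cost of Pivot. Substituting Lemma 6 for Lemma 4 proves Theorem 7. ∎

### A.7 Proof of Corollary 8

For the first task, combine Theorem 1(b) with Theorems 5 and 7.

For the lower bound on the second task, use Section A.1 with $\alpha=1/2$. The distance is zero under $\mathbb P_0$ and at least $1/4$ under $\mathbb P_+$. Apply (3) to the event that the estimate is at most $1/10$.

For the upper bound, put $\beta=\eta/9$. Call Pivot with $S=\{1,2\}$, for both choices of $b$ and every multiple $\tau$ of $\beta$ in $(0,1)$. This is a constant number of calls, so we can make all of them valid with the required probability. Output the largest value of $|\hat F_1^\pm-\hat F_2^\pm|$ returned.

Consider the cuts underlying these pivots, together with $0$ and $2^d$. Let $\theta<\theta'$ be adjacent among them, and suppose that $F_b(\theta')-F_b(\theta)>7\beta$ for some $b$. Then some grid value $\tau$ satisfies
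$$F_b(\theta)+3\beta<\tau<F_b(\theta')-3\beta .$$
Its pivot has $\theta^+>\theta$ and $\theta^-<\theta'$. By adjacency, $\theta^-\le\theta$ and $\theta^+\ge\theta'$, which forces $\theta'=\theta+1$.

So at any cut outside the collection, both distribution functions exceed their values at the preceding cut of the collection by at most $7\beta$. The output is therefore within $7\beta+2\beta=\eta$ of the true distance. ∎
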